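\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cor}{Corollary}
\newcommand{\Y}{\mathbb Y}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\R}{\mathbb R}
\newcommand{\mf}{\mathbf}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}

\title{Minimax Uniform Estimation of Individual Baselines\\ in a Random Graph-based Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the random graph-based autoregressive model of Wu and Leng, each of $N$ nodes has a baseline determined by a latent trait. These baselines are known to be consistently estimable, uniformly over the nodes. We study how accurately this can be done from $T\ge3$ periods. Suppose that the graphon is piecewise Lipschitz and that all expected degrees are of order $d$, where $d$ exceeds a large multiple of $\log N$. Suppose also that the errors are sub-Gaussian, the covariates are bounded, and the baseline has a concave modulus of continuity $\omega$ in the distance between graphon slices. We prove that the minimax order of the largest error is at least
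\[
\sqrt{\frac{d}{NT}}+\min\Big\{\sqrt{\frac{\log N}{T}},\ \omega(\tau)\Big\},\qquad
\tau=\Big(\frac{\log N}{d^2}\Big)^{1/5}+\Big(\frac{\log N}{d}\Big)^{1/2}.
\]
This order is attained when the covariate parameter is known, and also when it is unknown and $\omega(\tau)$ is the smaller term in the minimum. The quantity $\tau$ is the optimal radius within which similar nodes can be found for every node. In dense networks it is of order $(\log N)^{1/5}N^{-2/5}$, against the $(\log N/N)^{1/4}$ guaranteed by neighbourhood smoothing. For Lipschitz baselines and $T\le N^{4/5}(\log N)^{-2/5}$, the best rate over all these densities is $(\log N)^{1/9}(NT)^{-2/9}$. Our search for similar nodes takes exponential time.
\end{abstract}
\noindent{\bf Key Words:} {\it Graphon; Homophily; Minimax lower bound; Neighbourhood smoothing; Social influence.}

\section{Introduction}
A time series recorded at a node of a network mixes what the node receives from its neighbours with what it would have done anyway. The second component is often of direct interest, for example when the users of a platform are ranked by their own propensity to post. Such uses call for an error bound that covers every node, including nodes of rare types. This paper asks how small such a bound can be.

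We work with the semiparametric form of the random graph-based autoregressive model (RGAM) of \cite{wu2023},
\begin{equation}\label{model}
Y_{i,t+1}=\alpha Y_{i,t}+\beta\frac{\sum_jA_{ij}Y_{j,t}}{\sum_jA_{ij}}+f(C_i)+\gamma^\top U_i+\epsilon_{i,t+1}.
\end{equation}
Here $\alpha$ is the momentum, $\beta$ the influence, $U_i\in\R^p$ an observed covariate and $C_i\sim U(0,1)$ a latent trait. Given the traits, the edges of the undirected network are independent, with
\begin{equation}\label{graphon}
P(A_{ij}=1\mid C_1,\dots,C_N)=\rho\,g(C_i,C_j),\qquad i<j,
\end{equation}
for an unknown graphon $g$ and a density parameter $\rho\in(0,1]$. We write $d=N\rho$. The model of \cite{wu2023} has $\rho=1$. The data are $A$, the covariates and the responses at times $0,\dots,T$. The targets are the \emph{individual baselines} $f(C_i)$.

Theorem 4 of \cite{wu2023} states that $\max_i|\widehat{f(C_i)}-f(C_i)|=o_p(1)$ when $g$ is piecewise Lipschitz and $f$ is uniformly continuous in the distance
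\[
D(u,v)=\|g(u,\cdot)-g(v,\cdot)\|_2 .
\]
No rate is given. Their estimator removes momentum and influence, and then averages the residuals over nodes with similar links. These two steps make opposite demands on the network. Similar nodes are easier to recognize when there are many edges. But an average over many neighbours hardly fluctuates, which makes influence hard to tell from a baseline. We find the order of the cost of each step.

\subsection{Literature review}
Network autoregression was introduced by \cite{zhu2017}. Latent traits were added by \cite{mcfowland2023} and \cite{chang2024} under parametric network models. The approach of \cite{wu2023} avoids such models by using the codegree matching of \cite{auerbach2022}, who proves uniform consistency of the estimated latent effects in a cross-sectional regression.

How close can the selected nodes be made, for every node at once? For dense piecewise Lipschitz graphons, the neighbourhoods of \cite{zhang2017} have radius $O\{(\log N/N)^{1/4}\}$. They also give a nearly matching lower bound for row-wise estimation of the edge probabilities, over a class whose pieces may shrink with $N$. The same order appears in the work of \cite{issartel2021} on estimating $D$ for arbitrary graphons. \cite{aalipur2026} obtain entrywise inference under an additional lower Lipschitz bound. When errors are averaged over the nodes, a dense Lipschitz graphon can be estimated with error $(\log N/N)^{1/2}$ \citep{gao2015}; see \cite{klopp2017} for sparse networks. The natural benchmarks for the class of \cite{wu2023}, whose pieces have lengths bounded below, are thus the exponents $1/4$ and $1/2$. To our knowledge the optimal exponent has not been identified.

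Large degrees are known to impair the estimation of influence in cross-sectional models \citep{lee2004,hayes2024}. The term $\sqrt{d/(NT)}$ in our rate is the time series form of this effect, and its treatment is routine.

\subsection{Contributions}
Our first contribution is an explicit Lipschitz graphon on which no method finds, for every node, even one other node within distance $c\tau$, where
\begin{equation}\label{tau}
\tau=\Big(\frac{\log N}{d^2}\Big)^{1/5}+\Big(\frac{\log N}{d}\Big)^{1/2}.
\end{equation}
The graphon does not depend on $N$, $T$ or $d$, and it may be known to the statistician. The information calculation behind the example has a form familiar from high-dimensional Gaussian mixtures \citep{ndaoud2022,even2025}.

Our second contribution is a procedure that attains this radius for an unknown piecewise Lipschitz graphon. It gives each node at least $N\tau/20$ others within distance $O(\tau)$. The optimal exponent in dense networks is therefore $2/5$. The difficulty is that a criterion summed over all nodes can sacrifice a rare type at little cost. We overcome this with the device of mixing past posteriors, which we borrow from online learning \citep{bousquet2002}.

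Together these results give the minimax rate for the baselines under the assumptions of Section \ref{sec:assumption}, provided that $\gamma$ is known or $T\le\log N/\omega(\tau)^2$. The lower bound needs neither proviso. We also show that on our example, with a Lipschitz baseline, codegree smoothing with the bandwidths allowed in \cite{wu2023} has error of larger order than $N^{-1/10}$, however long the series.

\subsection{Notations and organization of the paper}
Let $n_i$ be the degree of node $i$, and let $W$ have entries $A_{ij}/n_i$, with a zero row for an isolated node. Write $\Y_t=(Y_{1,t},\dots,Y_{N,t})^\top$, $\mf f=(f(C_1),\dots,f(C_N))^\top$ and $\U=(U_1,\dots,U_N)^\top$. The Euclidean, maximum, Frobenius and operator norms are $|\cdot|$, $|\cdot|_\infty$, $|\cdot|_F$ and $|\cdot|_{op}$. The norm of $L^2[0,1]$ is $\|\cdot\|_2$, and $\mf 1$ is a vector of ones.

Section \ref{sec:estimation} defines the estimators and Section \ref{sec:assumption} the class of models. Section \ref{sec:results} contains the lower bounds, the upper bounds and their consequences. Section \ref{sec:conclusion} lists what remains open. Proofs are in the Appendix.

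\section{Estimation Method}\label{sec:estimation}
The estimators below serve to show that the lower bounds are sharp. They use the value of $\rho$ and a bound $L$ on the Lipschitz constant of $g$. An estimate that requires the inverse of a singular matrix is set to zero.

\subsection{Estimation of $\alpha$ and $\beta$}
Put $\Delta\Y_t=\Y_t-\Y_{t-1}$, $\X_t=(\Delta\Y_t,W\Delta\Y_t)$ and $\Lambda=\mathrm{diag}(n_1,\dots,n_N)/d$. We modify the instrumental variable estimator of \cite{wu2023} by weighting nodes by degree and using lagged differences as instruments \citep{anderson1981}:
\[
\check\theta=(\check\alpha,\check\beta)^\top=\Big(\sum_{t=2}^{T-1}\X_{t-1}^\top\Lambda\X_t\Big)^{-1}\sum_{t=2}^{T-1}\X_{t-1}^\top\Lambda\,\Delta\Y_{t+1}.
\]
Truncating each coordinate to $[-1,1]$ gives the estimator $\hat\theta=(\hat\alpha,\hat\beta)^\top$ of $\theta=(\alpha,\beta)^\top$. The vector of average residuals is
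\[
\hat{\mf e}=\frac1T\sum_{t=1}^T(\Y_t-\hat\alpha\Y_{t-1}-\hat\beta W\Y_{t-1}).
\]

\subsection{Estimation of the neighbourhoods}\label{sec:neighbours}
Split the nodes by their indices into four folds $V_1,\dots,V_4$ whose sizes differ by at most one. We construct a set $\mathcal N_i$ for each $i\in V_4$. Rotating the folds then gives such a set for every node.

Let $m=|V_1|$ and $n=\lfloor N\tau/10\rfloor$. For vectors indexed by $V_1$, write $\langle x,y\rangle=m^{-1}\sum_{s\in V_1}x_sy_s$ and $\|x\|^2=\langle x,x\rangle$. The \emph{row} of a node $j\notin V_1$ is $a_j=(A_{js}/\rho)_{s\in V_1}$. The constants $\kappa_1,\kappa_2$ below depend only on $L$.

\medskip\noindent\textbf{Step I (candidate sets).} For $S\subset V_2$ with $|S|=n$, let $\bar a_S=n^{-1}\sum_{i\in S}a_i$. Let $\mathcal S$ be the family of such sets that satisfy
\begin{equation}\label{filter}
|\bar a_S|_\infty\le2,\qquad \max_{i,i'\in S}\ \max_{k\in V_2\setminus\{i,i'\}}|\langle a_i-a_{i'},a_k\rangle|\le\kappa_1N\tau^3 .
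\end{equation}
The second condition is a crude screen based on the dissimilarity of \cite{zhang2017}. The fit of a node $j\in V_3\cup V_4$ to a set $S\in\mathcal S$ is measured by
\[
Q_j(S)=\exp\{-\lambda(\|a_j-\bar a_S\|^2-\hat v_S)\},\qquad
\hat v_S=\frac{\rho^{-1}\langle\bar a_S,\mf 1\rangle-\|\bar a_S\|^2}{n},\qquad
\lambda=\frac{\log N}{40\tau^2}.
\]
The term $\hat v_S$ corrects for the noise in $\bar a_S$.

\medskip\noindent\textbf{Step II (learning a prior).} List $V_3$ as $j_1,j_2,\dots$, and let $\nu_0$ be the uniform distribution on $\mathcal S$. Define recursively
\begin{equation}\label{urn}
\mu_q=\frac1q\sum_{q'=0}^{q-1}\nu_{q'},\qquad
\nu_q(S)=\frac{\mu_q(S)Q_{j_q}(S)}{\sum_{S'}\mu_q(S')Q_{j_q}(S')},
\end{equation}
and put $\mu=\mu_{|V_3|+1}$. This is the uniform mixing of past posteriors of \cite{bousquet2002}.

\medskip\noindent\textbf{Step III (matching).} For distinct $i,j\in V_4$ set
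\[
\Pi_{ij}=\frac{\sum_S\mu(S)Q_i(S)Q_j(S)}{\sum_S\mu(S)Q_i(S)\ \sum_S\mu(S)Q_j(S)},\qquad
\mathcal N_i=\{j\in V_4\setminus\{i\}:\Pi_{ij}\ge N^{-\kappa_2}\}.
\]
If $\mathcal S$ or $\mathcal N_i$ is empty, take $\mathcal N_i=V_4\setminus\{i\}$.

\medskip
The ratio $\Pi_{ij}$ resembles a Bayes factor for the hypothesis that $i$ and $j$ have the same type. Step II is needed because $\mathcal S$ is exponentially large, and one row is too noisy to choose among so many sets. After Step II, every type is represented by sets of total prior mass at least $1/(2N)$.

\subsection{Estimation of $f(C_i)$ and $\gamma$}
Let $H_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$ and $H_{ij}=0$ otherwise. Put $\tilde\U=(I-H)\U$. In the manner of \cite{robinson1988}, define
\begin{equation}\label{fhat}
\hat\gamma=(\tilde\U^\top\tilde\U)^{-1}\tilde\U^\top(I-H)\hat{\mf e},\qquad
\hat{\mf f}=H(\hat{\mf e}-\U\hat\gamma).
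\end{equation}
When $\gamma$ is known, for instance when there are no covariates, we also consider the unsmoothed estimator $\hat{\mf f}^{0}=\hat{\mf e}-\U\gamma$.

\section{Theoretical Assumptions}\label{sec:assumption}
Fix constants $L>0$, $l\in(0,1]$ and $M\ge3$, and the dimension $p$.

\subsection{Assumptions on the network}
\begin{assumption}[Graphon]\label{A1}
The function $g$ is symmetric and takes values in $[0,1]$, with $\int_0^1g(u,v)dv\ge1/M$ for all $u$. There is a partition of $[0,1]$ into intervals of length at least $l$ such that $|g(u,v)-g(u',v)|\le L|u-u'|$ for all $v$ whenever $u,u'$ are interior to the same interval.
\end{assumption}
This is Assumption 3.4 of \cite{wu2023}, together with a lower bound that makes all expected degrees of order $d$.

\subsection{Regression identification}
\begin{assumption}[Model]\label{A2}
We have $|\alpha|+|\beta|\le1-1/M$ and $|\gamma|_\infty\le M$. The pairs $(C_i,U_i)$ are $i.i.d.$, with $|U_i|_\infty\le M$ and $\lambda_{\min}\{Cov(U_i\mid C_i)\}\ge1/M$. Given the traits, $A$ is independent of the covariates. The errors are $i.i.d.$ and independent of the network, traits and covariates. They have mean $0$ and variance $1$, and $Ee^{x\epsilon_{i,t}}\le e^{Mx^2/2}$ for all $x$. The series is the stationary solution of \eqref{model}.
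\end{assumption}
The tail conditions here are stronger than the moment conditions of \cite{wu2023}.

Let $\omega$ be a continuous, concave and nondecreasing function on $[0,\infty)$, with $\omega(0)=0$ and $0<\omega(1)\le M$.
\begin{assumption}[Neighbourhood]\label{A3}
For all $u,v$ we have $|f(u)|\le M$ and $|f(u)-f(v)|\le\omega(D(u,v))$.
\end{assumption}
This quantifies Assumption 3.7 of \cite{wu2023}. Every bounded $f$ satisfying that assumption has such a modulus, for $M$ large enough. We call the baselines \emph{Lipschitz} when $\omega(x)=x$.

Let $\mathcal P$ be the class of models satisfying Assumptions \ref{A1}--\ref{A3} for given $(N,T,d)$. All results concern the range
\begin{equation}\label{range}
T\ge3,\qquad c_0\log N\le d\le N,
\end{equation}
where $c_0$ is a sufficiently large constant depending on $l$ and $M$. Unless stated otherwise, constants depend only on $(L,l,M,p)$.

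\section{Asymptotic Results}\label{sec:results}
\subsection{Lower bounds}\label{sec:lower}
We begin with the example. For an interval $J$ and $w>0$, let $\phi_{J,w}(u)=\min\{1,\mathrm{dist}(u,\R\setminus J)/w\}$. The set on which this trapezoid equals $1$ is its \emph{plateau}. For $k\ge1$ put
\[
t_k=8^{-k},\qquad \psi_k=\phi_{[t_k,2t_k],\,t_k/4}.
\]
The functions $\psi_k$ have disjoint supports in $(0,1/4]$.

Next let $\mathcal J_1=\{[1/2,1]\}$. Given a family $\mathcal J_k$ of $2^{k-1}$ intervals of equal length, split each $J\in\mathcal J_k$ into halves $J^-$ and $J^+$, and put
\[
\chi_k=\sum_{J\in\mathcal J_k}(\phi_{J^+,\,t_k/4}-\phi_{J^-,\,t_k/4}).
\]
Let $\mathcal J_{k+1}$ consist of the $2^k$ plateaus of these trapezoids. Step $k$ removes a total length of $4^{-k}/2$, and these lengths add up to $1/6$. Hence the construction never stops, and $1/3\le\|\chi_k\|_2^2\le1$. With $c_L=\min(1,L/4)$, define
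\begin{gather}
g^*(u,v)=\frac12+c_L\sum_{k\ge1}t_k\{\psi_k(u)\chi_k(v)+\chi_k(u)\psi_k(v)\},\label{gstar}\\
\varphi(u)=c_L\sum_{k\ge1}t_k\|\chi_k\|_2\,\psi_k(u),\qquad f^*(u)=\frac{\omega(\varphi(u))}{10}.\notag
\end{gather}
In this subsection $\alpha=0$, $\gamma=0$, the errors are standard normal, and $U_i$ is uniform on $\{-1,1\}^p$ and independent of $C_i$.

\begin{theorem}\label{thm:lower}
Let $\beta=0$, $g=g^*$ and $f=\zeta f^*$, where $\zeta=\min\{1,\sqrt{\log N/T}/\omega(\tau)\}$. This model belongs to $\mathcal P$. There are constants $c>0$ and $N_0$ such that the following hold under \eqref{range} for $N\ge N_0$, even if the model is known.
\begin{description}
\item(i) Every estimator $\tilde{\mf f}$ satisfies
\[
P\Big(|\tilde{\mf f}-\mf f|_\infty\ge c\min\big\{\sqrt{\log N/T},\ \omega(\tau)\big\}\Big)\ge\frac34 .
\]
\item(ii) Every rule that uses $A$ to assign to each node $i$ a node $\hat\jmath(i)\ne i$ satisfies
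\[
P\Big(\max_iD(C_i,C_{\hat\jmath(i)})\ge c\tau\Big)\ge\frac34 .
\]
\end{description}
\end{theorem}
When $T\le\log N/\omega(\tau)^2$ we have $\zeta=1$, so that neither $g$ nor $f$ changes with the sample size.

The exponent can be understood as follows. About $Nt_k$ nodes deviate from the constant profile $1/2$ in the direction $\chi_k$. If the values $\chi_k(C_s)$ were known, one row would carry information of order $dt_k^2$ about membership of this group. But these values are seen only through links to the group itself, each with signal-to-noise ratio $dt_k^3$. The usable information is thus $dt_k^2\min(1,dt_k^3)$. It must reach $\log N$ if no member is to be missed.

The second obstruction is already present for constant baselines.
\begin{theorem}\label{thm:influence}
Let $g\equiv1/2$ and $b=\sqrt{d/(NT)}/20$. Consider the two models in $\mathcal P$ given by $\beta=0$, $f\equiv1$ and by $\beta=b$, $f\equiv1-b$. Under \eqref{range} and for large $N$, every estimator satisfies $P(|\tilde{\mf f}-\mf f|_\infty\ge b/2)\ge1/3$ in at least one of them.
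\end{theorem}

\subsection{Upper bounds}
\begin{theorem}\label{thm:neighbours}
Suppose that Assumption \ref{A1} and \eqref{range} hold. For suitable $\kappa_1,\kappa_2$ there is a constant $B$ such that, with probability at least $1-B/N$, the sets of Section \ref{sec:neighbours} satisfy
\[
\min_i|\mathcal N_i|\ge\frac{N\tau}{20}\qquad\text{and}\qquad\max_i\max_{j\in\mathcal N_i}D(C_i,C_j)\le B\tau .
\]
\end{theorem}
By Theorem \ref{thm:lower}(ii), this radius is optimal up to a constant factor.

\begin{theorem}\label{thm:upper}
For each $\eta>0$ there are constants $B_\eta$ and $N_\eta$ with the following property. For every model in $\mathcal P$ satisfying \eqref{range} with $N\ge N_\eta$, with probability at least $1-\eta$,
\[
|\hat{\mf f}-\mf f|_\infty\le B_\eta\Big\{\sqrt{\frac d{NT}}+\omega(\tau)\Big\}
\qquad\text{and}\qquad
|\hat{\mf f}^0-\mf f|_\infty\le B_\eta\sqrt{\frac{\log N}T}.
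\]
\end{theorem}

\subsection{The minimax rate for $f(C_i)$}
We call $r$ the minimax rate if two things hold for large $N$. First, every estimator has maximal error at least $cr$ with probability at least $1/3$ in some model of the class. Second, some estimator has maximal error $O_p(r)$ uniformly over the class. Theorems \ref{thm:lower}, \ref{thm:influence} and \ref{thm:upper} immediately give the following.

\begin{cor}\label{cor:rate}
Assume \eqref{range}. If $\gamma$ is given to the estimator, or if $T\le\log N/\omega(\tau)^2$, the minimax rate over $\mathcal P$ is
\[
r(N,T,d)=\sqrt{\frac d{NT}}+\min\Big\{\sqrt{\frac{\log N}T},\ \omega(\tau)\Big\}.
\]
In all cases $r(N,T,d)$ is a lower bound.
\end{cor}

For fixed $\omega$ and known $\gamma$, it follows that within \eqref{range} uniform consistency is possible if and only if $NT/d\to\infty$ and $\max(d,T)/\log N\to\infty$. In a dense network the condition is simply $T\to\infty$, whether or not $\gamma$ is known. By comparison, the eigenvalue condition in Theorem 4 of \cite{wu2023} amounts to $T/\sqrt N\to\infty$ in a dense network with $\alpha=\beta=0$.

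Corollary \ref{cor:rate} also limits the value of smoothing. When $d=N$ the rate lies between $T^{-1/2}$ and a multiple of $\sqrt{\log N/T}$. With $\gamma$ known, no method can then improve on each node's own average residual by more than a factor of order $\sqrt{\log N}$ in the worst case. Polynomial gains require a sparser network, and they too are limited.

\begin{cor}\label{cor:barrier}
Let $\omega(x)=x$ and $3\le T\le N^{4/5}(\log N)^{-2/5}$. For every $d$ in \eqref{range},
\[
r(N,T,d)\ge(\log N)^{1/9}(NT)^{-2/9}.
\]
The estimator $\hat{\mf f}$, which does not know $\gamma$, attains this order at $d=(NT)^{5/9}(\log N)^{2/9}$.
\end{cor}

Finally we examine the smoother of \cite{wu2023} and \cite{auerbach2022}, giving it the true values of $\alpha$, $\beta$ and $\gamma$. With $\bar\epsilon_j=T^{-1}\sum_{t=1}^T\epsilon_{j,t}$, it becomes
\[
\check f_i=\frac{\sum_jK(\hat\delta_{ij}^2/h_N)\{f(C_j)+\bar\epsilon_j\}}{\sum_jK(\hat\delta_{ij}^2/h_N)},\qquad
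\hat\delta_{ij}^2=\frac1N\sum_{k}\Big\{\frac1N\sum_sA_{ks}(A_{is}-A_{js})\Big\}^2 .
\]
\begin{proposition}\label{prop:codegree}
Let $\rho=1$, $\omega(x)=x$, $g=g^*$ and $f=f^*$. Let $K$ be bounded, nonnegative, supported on $[0,1)$ and right-continuous at $0$, with $K(0)>0$. Suppose that $h_N\to0$ and $Nh_N/\log N\to\infty$. Then there is $c>0$, depending on $L$ and $K$, such that $P(\max_i|\check f_i-f(C_i)|\ge ch_N^{1/5})\to1$ for any sequence $T$.
\end{proposition}
The bandwidth conditions of \cite{wu2023} force $\sqrt Nh_N\to\infty$. This error is then of larger order than $N^{-1/10}$. In the same model, \eqref{fhat} has error $O_p\{T^{-1/2}+(\log N)^{1/5}N^{-2/5}\}$.

\section{Conclusion}\label{sec:conclusion}
We have determined how far the uniform consistency of the estimated baselines in RGAM can be strengthened, for networks with comparable degrees of at least logarithmic order. Dense networks conceal the influence parameter, and sparse networks conceal rare types. The second effect is governed by the radius $\tau$, which is larger than the average accuracy of graphon estimation would suggest.

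Three questions remain. First, our procedure sums over exponentially many sets, and we do not know whether the radius $\tau$ can be reached in polynomial time. Second, when $\gamma$ is unknown and $T$ is much larger than $\log N/\omega(\tau)^2$, our bounds need not match, because the error in estimating $\gamma$ may then dominate. Third, it would be useful to treat strongly heterogeneous degrees, where a few nodes of small degree could reveal the influence parameter for the whole network.

\appendix
\numberwithin{equation}{section}
\section{Appendix}
\subsection{Notations}\label{sec:notation}
Throughout, $N$ is large. The letters $B$ and $c$ denote positive constants that may change from line to line. An event holds \emph{with high probability} if it fails with probability $O(1/N)$. All $O_p$ statements are uniform over $\mathcal P$ and \eqref{range}.

We use two forms of Bernstein's inequality for independent variables $X_s$ \citep[Section 2.8]{vershynin2018}. If they are centred, bounded by $b$ and have total variance at most $v$, then $P(|\sum X_s|>t)\le2\exp\{-t^2/(2v+2bt/3)\}$. If there are $m$ of them and $P(|X_s|>t)\le2e^{-t/b}$ for all $t$, then $|m^{-1}\sum(X_s-EX_s)|\le Bb(\sqrt{x/m}+x/m)$ with probability at least $1-2e^{-x}$.

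We use Fano's inequality in the following form. Suppose $J$ is uniform on a finite set $\mathcal R$, the data have law $P_j$ given $J=j$, and $\KL(P_j\|P_0)\le x$ for all $j$ and some law $P_0$. Then every estimator satisfies $P(\hat J=J)\le(x+\log2)/\log|\mathcal R|$.

Take $c_0$ so large that $\tau\le\min(l,1/240)$. From \eqref{tau} and $d\le N$ we have
\begin{equation}\label{basic}
\begin{gathered}
N\tau^2\ge d\tau^2\ge\log N,\qquad d^2\tau^5\ge\log N,\qquad m\ge N/5,\\
N\tau/20\le n-1<n\le N\tau/10,\qquad n\rho\ge d\tau/20\ge12\log N .
\end{gathered}
\end{equation}
For $j\notin V_1$ write $p_j=(g(C_j,C_s))_{s\in V_1}$ and $z_j=a_j-p_j$. Given the traits, the entries $z_{js}$ are independent and centred, with $|z_{js}|\le1/\rho$ and variance at most $1/\rho$. Let $\bar p_S$ and $\bar z_S$ be the averages over $S$, and put
\[
\Delta_j(S)=\|\bar p_S-p_j\|^2/\tau^2,\qquad \Psi_j(S)=\|\bar a_S-p_j\|^2-\hat v_S .
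\]
Multiplying $Q_j$ by a factor free of $S$ changes neither \eqref{urn} nor $\Pi_{ij}$. In the proofs we therefore replace $Q_j$ by
\begin{equation}\label{Qtilde}
\tilde Q_j(S)=e^{\lambda\|z_j\|^2}Q_j(S)=\exp\{-\lambda\Psi_j(S)+2\lambda\langle z_j,\bar a_S-p_j\rangle\}.
\end{equation}

Divide each interval in Assumption \ref{A1} into \emph{cells} with lengths in $[\tau,2\tau]$. A node belongs to the cell containing its trait. Nodes $i,j\notin V_1$ in the same cell satisfy $|p_i-p_j|_\infty\le2L\tau$ almost surely. Call the traits \emph{regular} if each fold has at least $n$ nodes in each cell and
\begin{equation}\label{regular}
D(C_i,C_j)^2\le2\|p_i-p_j\|^2+120\tau^2\qquad\text{for all }i,j\notin V_1 .
\end{equation}
The traits are regular with high probability. Indeed, each cell count is binomial with mean at least $N\tau/5\ge\sqrt N/5$. Also, given $C_i$ and $C_j$, the quantity $\|p_i-p_j\|^2$ is an average of $m$ independent variables in $[0,1]$ with mean $D^2=D(C_i,C_j)^2$. By Chernoff's bound it falls below $D^2/2$ with probability at most $e^{-mD^2/8}$, which is at most $N^{-3}$ when $D^2\ge120\tau^2$.

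For regular traits and a cell $I$, let $S_I$ consist of the first $n$ nodes of $V_2$ in $I$.

\subsection{Proofs}
\noindent\textbf{Proof of Theorem \ref{thm:lower}.}

\textbf{Step I: membership of $\mathcal P$.} The functions $t_k\psi_k$ and $t_k\chi_k$ are $4$-Lipschitz. The $\psi_k$ have disjoint supports in $(0,1/4]$, and the $\chi_k$ vanish outside $[1/2,1]$. Hence $g^*(\cdot,v)$ is $4c_L$-Lipschitz for each $v$, and $3/8\le g^*\le5/8$.

Next, $\varphi(u)$ is the $L^2$ norm of $g^*(u,\cdot)-1/2$ on $[1/2,1]$. Therefore
\begin{equation}\label{philip}
|\varphi(u)-\varphi(v)|\le D(u,v).
\end{equation}
Since $\omega$ is nondecreasing and subadditive, $\zeta f^*$ satisfies Assumption \ref{A3}.

Let $\iota_k$ exchange $J^-$ and $J^+$ by translation for each $J\in\mathcal J_k$, and fix all other points. Up to a null set, this is a measure-preserving involution, and
\begin{equation}\label{flip}
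\chi_k\circ\iota_k=-\chi_k,\qquad\chi_{k'}\circ\iota_k=\chi_{k'}\quad(k'\ne k).
\end{equation}
For $k'<k$ this holds because $\chi_{k'}$ is constant on each $J\in\mathcal J_k$. For $k'>k$ it holds because the constructions inside $J^-$ and $J^+$ are translates of each other. In particular, the $\chi_k$ have mean zero and are mutually orthogonal.

\textbf{Step II: reduction to finding one node.} Choose $k$ with $\tau/160<t_k\le\tau/20$, and write $t=t_k$. On the plateau of $\psi_k$, the functions $\varphi$ and $f$ take the values
\[
\varphi_0=c_Lt\|\chi_k\|_2\in[c\tau,\tau],\qquad f_0=\zeta\omega(\varphi_0)/10 .
\]
By concavity, $f_0\ge c\min\{\sqrt{\log N/T},\omega(\tau)\}$. Also $f_0\le\sqrt{\log N/T}/10$.

Call a node \emph{flat} if its trait is in $(1/4,1/2)$. A flat node has profile $g^*(C_i,\cdot)\equiv1/2$ and baseline $0$. Let $\mathcal E$ be the event that the plateau of $\psi_k$ contains a node, the support of $\psi_k$ contains at most $2Nt$ nodes, and at least $N/5$ nodes are flat. Since $Nt\ge\sqrt N/160$, we have $P(\mathcal E)\to1$.

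On $\mathcal E$, draw $J$ uniformly from the nodes on that plateau. Let $\mathcal R$ consist of $J$ and all flat nodes. We reveal to the statistician:
\begin{itemize}
\item the set $\mathcal R$;
\item the trait of every node outside $\mathcal R$ whose trait is below $1/2$;
\item the unordered pair $\{C_s,\iota_k(C_s)\}$ for every node in $\mathcal V=\{s:C_s\ge1/2\}$.
\end{itemize}
Condition on $\mathcal E$ and on this information. By exchangeability, $J$ is uniform on $\mathcal R$. By \eqref{flip}, the values $\chi_{k'}(C_s)$ with $k'\ne k$ are known. The values $\xi_s=\chi_k(C_s)$, $s\in\mathcal V$, have known magnitudes and independent fair signs, and are independent of $J$.

If $|\tilde{\mf f}-\mf f|_\infty<f_0/2$, then $J$ maximizes $\tilde f_i$ over $\mathcal R$. Similarly, suppose $D(C_i,C_{\hat\jmath(i)})<\varphi_0/2$ for all $i$. By \eqref{philip}, $J$ is then the only $i\in\mathcal R$ with $\hat\jmath(i)\notin\mathcal R$ and $\varphi(C_{\hat\jmath(i)})>\varphi_0/2$. This can be checked from the revealed information. Both parts of the theorem thus follow if no estimator finds $J$ with conditional probability above $1/10$.

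\textbf{Step III: the information about $J$.} Let $P_j$ be the conditional law of the data given $J=j$. Let $P_0$ be the law obtained by treating all nodes of $\mathcal R$ as flat. Let $\mathcal B$ be the set of nodes outside $\mathcal R$ whose traits lie in the support of $\psi_k$.

Under both laws, the vectors $(A_{is})_{i\in\mathcal B\cup\{j\}}$, $s\in\mathcal V$, and the series of node $j$ are mutually independent and independent of the remaining data. The remaining data have the same law under $P_j$ and $P_0$. So does each vector $A_{\mathcal Bs}=(A_{is})_{i\in\mathcal B}$.

Put $\hat\xi_s=E(\xi_s\mid A_{\mathcal Bs})$. Given $A_{\mathcal Bs}$, the edge $A_{js}$ has probability $\rho(1/2+c_Lt\hat\xi_s)$ under $P_j$ and $\rho/2$ under $P_0$. Bounding the divergence by the $\chi^2$ distance gives
\begin{equation}\label{bern}
\KL\big(\mathrm{Ber}(\rho/2+\rho y)\,\|\,\mathrm{Ber}(\rho/2)\big)\le4\rho y^2,\qquad|y|\le1/2 .
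\end{equation}
The chain rule therefore yields
\[
\KL(P_j\|P_0)\le4\rho t^2\sum_{s\in\mathcal V}E\hat\xi_s^2+\frac{(T+1)f_0^2}{2}.
\]

Clearly $\hat\xi_s^2\le1$. Pinsker's inequality, applied to the posterior and the prior of $\xi_s$, shows that $E\hat\xi_s^2$ is at most twice the mutual information between $\xi_s$ and $A_{\mathcal Bs}$. This mutual information is at most the expected divergence of the law of $A_{\mathcal Bs}$ given $\xi_s$ from the product of $\mathrm{Ber}(\rho/2)$ laws. By \eqref{bern}, that divergence is at most $4|\mathcal B|\rho t^2\le8dt^3$. Hence
\[
\KL(P_j\|P_0)\le\min(4dt^2,\ 64d^2t^5)+\frac{\log N}{100}.
\]

Since $t\le\tau/20$, either $t\le(\log N/d)^{1/2}/10$ or $t\le(\log N/d^2)^{1/5}/10$. In both cases the minimum is at most $0.04\log N$. Fano's inequality bounds the probability of finding $J$ by $(0.05\log N+\log2)/\log(N/5)$, which is below $1/10$ for large $N$. \hfill$\Box$

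\medskip\noindent\textbf{Proof of Theorem \ref{thm:influence}.} The network has the same law in both models. With high probability all degrees lie in $[d/4,d]$. Fix such a network. Then $|W|_{op}\le2$ and $|W|_F^2=\sum_i1/n_i\le4N/d$. Both series are Gaussian with stationary mean $\mf 1$.

In the first model the vectors $\Y_t$ are independent with covariance $I$. In the second they have covariance $\Gamma=I+b^2W\Gamma W^\top$, so that $I\preceq\Gamma\preceq(4/3)I$ in the positive semidefinite order. The joint covariance of $(\Y_0,\dots,\Y_T)$ then has trace $(T+1)\tr\,\Gamma$ and determinant $\det\Gamma\ge1$. The divergence of the second law from the first is thus at most
\[
\frac{T+1}2\tr(\Gamma-I)\le T\cdot\frac43b^2\cdot\frac{4N}d=\frac1{75}.
\]
By Pinsker's inequality, the unconditional laws are within $0.1$ in total variation for large $N$. The two baselines differ by $b$. Hence the probabilities of an error of at least $b/2$ in the two models add up to at least $0.9$. \hfill$\Box$

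\medskip\noindent\textbf{Proof of Theorem \ref{thm:neighbours}.} It suffices to treat $V_4$. Condition on regular traits and on rows of $V_2\cup V_3$ for which the conclusions of Lemmas \ref{lem:sets} and \ref{lem:prior} hold. Then $\mu$ is fixed and the rows of $V_4$ remain independent. For distinct $i,j\in V_4$ put
\[
Z_i=\sum_S\mu(S)\tilde Q_i(S),\qquad Z_{ij}=\sum_S\mu(S)\tilde Q_i(S)\tilde Q_j(S),
\]
so that $\Pi_{ij}=Z_{ij}/(Z_iZ_j)$. For every $S$ we have $\Delta_i(S)+\Delta_j(S)\ge\|p_i-p_j\|^2/(2\tau^2)$. Lemma \ref{lem:moments} therefore gives
\[
EZ_i\le N^B,\qquad EZ_{ij}\le N^{B-\|p_i-p_j\|^2/(320\tau^2)} .
\]

Let $i$ lie in the cell $I$. Let $\mu_I$ be $\mu$ conditioned on the family $\mathcal S_I$ of Lemma \ref{lem:prior}. By Jensen's inequality,
\[
Z_i^{-1}\le2N\Big\{\sum_S\mu_I(S)\tilde Q_i(S)\Big\}^{-1}\le2N\sum_S\mu_I(S)\tilde Q_i(S)^{-1}.
\]
Since $\Delta_i\le B$ on $\mathcal S_I$, Lemma \ref{lem:moments} gives $EZ_i^{-1}\le N^B$. The same argument gives $EZ_{ij}^{-1}\le N^B$ when $j$ also lies in $I$.

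We have bounded the means of $O(N^2)$ positive variables. By Markov's inequality, with high probability none exceeds $N^3$ times its bound. On this event there is a constant $B_0$, not depending on $\kappa_2$, such that
\[
\Pi_{ij}\ge N^{-B_0}\ \text{ if $i,j$ share a cell},\qquad
\Pi_{ij}\le N^{B_0-\|p_i-p_j\|^2/(320\tau^2)}\ \text{ for all }i\ne j .
\]
Take $\kappa_2=B_0$. Then $\mathcal N_i$ contains all other nodes of $V_4$ in the cell of $i$, of which there are at least $n-1\ge N\tau/20$. Every $j\in\mathcal N_i$ has $\|p_i-p_j\|^2\le640B_0\tau^2$, and \eqref{regular} completes the proof. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:upper}.} Condition on traits and a network for which the conclusion of Theorem \ref{thm:neighbours} and the degree bounds of Lemma \ref{lem:theta} hold. Put $r_1=\sqrt{d/(NT)}\le T^{-1/2}$, $\bar\Y=T^{-1}\sum_{t=0}^{T-1}\Y_t$ and $\bar\epsilon=(\bar\epsilon_1,\dots,\bar\epsilon_N)^\top$. Then
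\[
\hat{\mf e}=\mf f+\U\gamma+\bar\epsilon+R,\qquad R=(\alpha-\hat\alpha)\bar\Y+(\beta-\hat\beta)W\bar\Y .
\]
By concavity of $\omega$, we have $|(I-H)\mf f|_\infty\le\omega(B\tau)\le B\omega(\tau)$.

\textbf{Step I: the noise and the remainder.} Let $G=\alpha I+\beta W$. Given the covariates, the stationary mean $\mf y=(I-G)^{-1}(\mf f+\U\gamma)$ satisfies $|\mf y|_\infty\le B$, because the absolute row sums of $G$ are at most $1-1/M$. The matrix $\Lambda^{1/2}W\Lambda^{-1/2}$ is symmetric with spectrum in $[-1,1]$, and $\Lambda$ has bounded condition number. Hence $|W|_{op}\le B$ and $|G^j|_{op}\le B(1-1/M)^j$.

Now $\Y_t-\mf y=\sum_{j\ge0}G^j\epsilon_{t-j}$, where $\epsilon_t=(\epsilon_{i,t})_{i\le N}$. So for fixed $w\in\R^N$, the variables $w^\top\bar\epsilon$, $w^\top(\bar\Y-\mf y)$ and $w^\top W(\bar\Y-\mf y)$ are sub-Gaussian with variance proxy $B|w|^2/T$. Each row of $H$ has squared norm at most $20/(N\tau)$, and $\log N/\tau\le d$ by \eqref{basic}. A union bound over the rows gives
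\[
|H\bar\epsilon|_\infty=O_p(r_1),\qquad|H\bar\Y|_\infty+|HW\bar\Y|_\infty=O_p(1).
\]
Using also coordinate vectors $w$ and Lemma \ref{lem:theta}, we obtain
\[
|HR|_\infty+\frac1N\sum_i|R_i|=O_p(r_1),\qquad|\bar\epsilon|_\infty+|R|_\infty=O_p\big(\sqrt{\log N/T}\big).
\]
Since $\hat{\mf f}^0-\mf f=\bar\epsilon+R$, the second assertion of the theorem follows.

\textbf{Step II: the covariates.} Let $U_i^\circ=U_i-E(U_i\mid C_i)$. Under our conditioning these vectors are independent, bounded and centred, and their covariances are at least $I/M$. The $i$th row of $\tilde\U$ is $b_i+U_i^\circ-\sum_jH_{ij}U_j^\circ$, where $b_i$ is fixed and bounded. The last sum has second moment at most $B/(N\tau)$, which tends to zero. By Chebyshev's inequality, $N^{-1}\sum_i(b_i+U_i^\circ)(b_i+U_i^\circ)^\top$ is within $O_p(N^{-1/2})$ of its mean, and this mean is at least $I/M$. Thus $\lambda_{\min}(\tilde\U^\top\tilde\U/N)\ge1/(2M)$ with probability tending to one.

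We have $\hat\gamma-\gamma=(\tilde\U^\top\tilde\U)^{-1}\tilde\U^\top(I-H)(\mf f+\bar\epsilon+R)$. The entries of $\tilde\U$ are bounded and independent of the errors, so $\tilde\U^\top\bar\epsilon/N=O_p\{(NT)^{-1/2}\}$. The bounds above control the other terms, and give $|\hat\gamma-\gamma|=O_p\{r_1+\omega(\tau)\}$. The first assertion now follows from
\[
\hat{\mf f}-\mf f=(H-I)\mf f+H\U(\gamma-\hat\gamma)+H\bar\epsilon+HR .\tag*{$\Box$}
\]

\medskip\noindent\textbf{Proof of Corollary \ref{cor:barrier}.} Let $r_*=(\log N)^{1/9}(NT)^{-2/9}$ and $d_*=(NT)^{5/9}(\log N)^{2/9}$. The geometric mean of $\sqrt{d/(NT)}$ and $(\log N/d^2)^{1/5}$ with weights $4/9$ and $5/9$ is $r_*$. Hence $\sqrt{d/(NT)}+\tau\ge r_*$. The condition on $T$ says that $d_*\le N$, so $r_*=\sqrt{d_*/(NT)}\le\sqrt{\log N/T}$. This proves the inequality.

Since $d_*\ge N^{5/9}$, the value $d=d_*$ lies in \eqref{range} for large $N$. There the first term of $\tau$ dominates the second and equals $r_*$. Theorem \ref{thm:upper} gives the last assertion. \hfill$\Box$

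\medskip\noindent\textbf{Proof of Proposition \ref{prop:codegree}.} Write $h=h_N$. Let $\pi_u(v)=\int g^*(u,x)g^*(v,x)dx$ and $\delta(u,u')=\|\pi_u-\pi_{u'}\|_2$. By Hoeffding's inequality, $N^{-1}\sum_sA_{ks}A_{is}=\pi_{C_i}(C_k)+O_p(\sqrt{\log N/N})$ uniformly over $k\ne i$. The terms $k\in\{i,j\}$ contribute at most $2/N$ to $\hat\delta_{ij}^2$. Bernstein's inequality for the average over $k$ then gives
\[
\max_{i,j}|\hat\delta_{ij}-\delta(C_i,C_j)|=O_p\big(\sqrt{\log N/N}\big)=o_p(\sqrt h).
\]

Fix $u_0\in(1/4,1/2)$. For $u$ in the support of $\psi_k$, the orthogonality noted after \eqref{flip} gives $\pi_u-\pi_{u_0}=c_L^2t_k^2\|\chi_k\|_2^2\,\psi_k(u)\psi_k$. Hence
\begin{equation}\label{codeg}
\delta(u,u_0)\asymp t_k^{5/2}\psi_k(u),\qquad f^*(u)\asymp t_k\psi_k(u).
\end{equation}

Choose $k$ with $c_1h^{1/5}/8<t_k\le c_1h^{1/5}$, where $c_1$ is a small constant. Since $Nt_k\to\infty$, with probability tending to one the plateau of $\psi_k$ contains a node. Let $i$ be the first such node. Then $f^*(C_i)\asymp h^{1/5}$. If $c_1$ is small enough, the following hold with probability tending to one. Every flat node receives weight at least $K(0)/2$ in $\check f_i$, so the total weight is at least $cN$. Every node $j$ with positive weight has $\delta(C_j,u_0)\le2\sqrt h$.

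By \eqref{codeg},
\[
E\big[f^*(C_1);\ \delta(C_1,u_0)\le2\sqrt h\big]\le B\sum_{k'}t_{k'}\min(t_{k'},\sqrt h\,t_{k'}^{-3/2})\le Bh^{2/5}.
\]
The weights are independent of the errors. It follows that $\check f_i=O_p(h^{2/5}+N^{-1/2})=o_p(h^{1/5})$, which proves the claim. \hfill$\Box$

\subsection{Auxiliary Lemmas}
In the first three lemmas we condition on regular traits.

\begin{lemma}\label{lem:sets}
If $\kappa_1$ is large enough, the rows of $V_2$ have the following properties with high probability.
\begin{description}
\item(a) $S_I\in\mathcal S$ for every cell $I$.
\item(b) $|\Psi_j(S)-\tau^2\Delta_j(S)|\le\tau^2\{\Delta_j(S)/2+B\}$ for all $S\in\mathcal S$ and $j\in V_3\cup V_4$.
\end{description}
\end{lemma}
\noindent{\it Proof.} For distinct $i,k\in V_2$, the variable $m\rho^2\langle a_i,a_k\rangle$ is a sum of $m$ independent Bernoulli variables with means at most $\rho^2$. By \eqref{basic}, $\log N/(m\rho^2)\le5N\tau^5$. Bernstein's inequality thus gives, with high probability,
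\begin{equation}\label{pair}
\max_{i\ne k}|\langle a_i,a_k\rangle-\langle p_i,p_k\rangle|\le B\big(\sqrt{N\tau^5}+N\tau^5\big)\le BN\tau^3 .
\end{equation}
As $\tau\le N\tau^3$, each $S_I$ then satisfies the second condition in \eqref{filter} if $\kappa_1$ is large. By Chernoff's bound, a given entry of $\bar a_{S_I}$ exceeds $2$ with probability at most $e^{-n\rho/3}\le N^{-4}$. A union bound proves (a).

Now let $i,i'\in S\in\mathcal S$. Choose $k,k'\in V_2\setminus\{i,i'\}$ in the cells of $i$ and $i'$, respectively. By \eqref{filter} and \eqref{pair},
\[
\|p_i-p_{i'}\|^2\le|\langle p_i-p_{i'},p_k\rangle|+|\langle p_i-p_{i'},p_{k'}\rangle|+4L\tau\le BN\tau^3 .
\]
Therefore
\begin{equation}\label{spread}
\sigma_S^2:=\frac1n\sum_{i\in S}\|p_i-\bar p_S\|^2\le Bn\tau^2\qquad\text{for all }S\in\mathcal S .
\end{equation}

We next derive two bounds for all $n$-subsets of $V_2$. There are at most $N^n$ of these, so we apply Bernstein's inequality at level $x=2n\log N$.

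Let $w$ be fixed with $|w|_\infty\le1$. Then $\langle\bar z_S,w\rangle$ is a sum of independent centred terms bounded by $1/(mn\rho)$, with total variance at most $\|w\|^2/(mn\rho)$. Since $x/(mn\rho)\le10\tau^2$, with high probability
\begin{equation}\label{linear}
|\langle\bar z_S,w\rangle|\le B(\tau\|w\|+\tau^2)
\end{equation}
holds for all $S$, both for $w=\mf 1-2\rho\bar p_S$ and for every $w=\bar p_S-p_j$.

Each coordinate satisfies $P(|\bar z_{S,s}|>y)\le2\exp\{-n\rho y^2/(2+2y/3)\}$. The truncated squares $X_s=\min(\bar z_{S,s}^2,4)$ are therefore independent over $s$ and satisfy
\[
P(X_s>y)\le2e^{-n\rho y/4},\qquad0\le E\bar z_{S,s}^2-EX_s\le Be^{-n\rho}\le B\tau^2 .
\]
So with high probability, for all $S$,
\[
\Big|\frac1m\sum_s(X_s-EX_s)\Big|\le\frac B{n\rho}\Big(\sqrt{\frac xm}+\frac xm\Big)
\le B\Big(\sqrt{\frac{\log N}{d^2\tau}}+\frac{\log N}d\Big)\le B\tau^2 .
\]
The last step uses both terms in the definition of $\tau$. For $S\in\mathcal S$ we have $|\bar z_S|_\infty\le2$, so the truncation has no effect. Writing $v_S$ for the value of $E\|\bar z_S\|^2$ at the fixed set $S$, we conclude that
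\begin{equation}\label{quadratic}
\big|\|\bar z_S\|^2-v_S\big|\le B\tau^2\qquad\text{for all }S\in\mathcal S .
\end{equation}

A direct calculation gives $v_S=(\rho^{-1}\langle\bar p_S,\mf 1\rangle-\|\bar p_S\|^2-\sigma_S^2)/n\le1/(n\rho)$. Hence
\[
\hat v_S-v_S=\frac{\langle\bar z_S,\mf 1-2\rho\bar p_S\rangle}{n\rho}-\frac{\|\bar z_S\|^2}n+\frac{\sigma_S^2}n .
\]
By \eqref{linear}, the first term is at most $B/d$ in absolute value. By \eqref{quadratic}, the second is at most $1/(n^2\rho)+B\tau^2\le B/N+B\tau^2$. The third is bounded by \eqref{spread}. Thus $|\hat v_S-v_S|\le B\tau^2$ on $\mathcal S$. Finally,
\[
\Psi_j(S)-\|\bar p_S-p_j\|^2=2\langle\bar z_S,\bar p_S-p_j\rangle+\|\bar z_S\|^2-\hat v_S .
\]
The right side is at most $B\tau\|\bar p_S-p_j\|+B\tau^2$ in absolute value, which implies (b). \hfill$\Box$

\begin{lemma}\label{lem:moments}
Condition on rows of $V_2$ satisfying Lemma \ref{lem:sets}(b). For all $S\in\mathcal S$ and $j\in V_3\cup V_4$,
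\[
E\tilde Q_j(S)\le N^{B-\Delta_j(S)/160},\qquad E\tilde Q_j(S)^{-1}\le N^{B+\Delta_j(S)} .
\]
\end{lemma}
\noindent{\it Proof.} Put $w=\bar a_S-p_j$, $\Psi=\Psi_j(S)$ and $\Psi_+=\max(\Psi,0)$. By \eqref{filter}, we have $|w|_\infty\le2$ and $\hat v_S\le2/(n\rho)$. Hence $\|w\|^2=\Psi+\hat v_S\le\Psi_++40/(d\tau)$.

By \eqref{basic}, $\lambda\le m\rho/8$. A Bernoulli variable $X$ with mean at most $\rho$ satisfies $Ee^{y(X-EX)}\le e^{\rho y^2}$ for $|y|\le1$. Applying this with $y=\pm2\lambda w_s/(m\rho)$ gives
\[
\log E\exp\{\pm2\lambda\langle z_j,w\rangle\}\le\frac{4\lambda^2\|w\|^2}{m\rho}
\le\frac\lambda2\Psi_++\frac{(\log N)^2}{2d^2\tau^5}\le\frac\lambda2\Psi_++\log N .
\]
By Lemma \ref{lem:sets}(b), $\Psi/\tau^2$ lies between $\Delta_j(S)/2-B$ and $3\Delta_j(S)/2+B$. Both claims now follow from \eqref{Qtilde} and $\lambda\tau^2=(\log N)/40$. \hfill$\Box$

\begin{lemma}\label{lem:prior}
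Condition on rows of $V_2$ satisfying Lemma \ref{lem:sets}. With high probability over the rows of $V_3$, each cell $I$ has a family $\mathcal S_I\subset\mathcal S$ such that $\mu(\mathcal S_I)\ge1/(2N)$ and $\Delta_i(S)\le B$ for all $S\in\mathcal S_I$ and all nodes $i\in V_4$ in $I$.
\end{lemma}
\noindent{\it Proof.} A node $j\in V_3$ in the cell $I$ has $\Delta_j(S_I)\le4L^2$. By Lemma \ref{lem:moments} and Markov's inequality, there is a constant $B_1$ such that, with high probability,
\begin{equation}\label{own}
\tilde Q_j(S_I)\ge N^{-B_1}\qquad\text{for every cell $I$ and every $j\in V_3$ in $I$}.
\end{equation}
The measure $\mu_q$ is independent of the row of $j_q$. Hence the same two tools give a constant $B_2$ such that, with high probability,
\begin{equation}\label{far}
\sum_{S:\,\Delta_{j_q}(S)>B_2}\mu_q(S)\tilde Q_{j_q}(S)\le\frac12N^{-B_1-2}\qquad\text{for every }q .
\end{equation}
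Assume \eqref{own} and \eqref{far}, and write $Z^{(q)}=\sum_S\mu_q(S)\tilde Q_{j_q}(S)$.

Fix a cell $I$. Let $q_1<\dots<q_n$ be the first $n$ steps whose nodes lie in $I$, and put $q_0=0$. By \eqref{urn}, $\mu_{q_k}\ge\nu_{q_{k-1}}/N$. Therefore
\[
\nu_{q_k}(S_I)\ge\nu_{q_{k-1}}(S_I)\,\frac{\tilde Q_{j_{q_k}}(S_I)}{NZ^{(q_k)}},\qquad k=1,\dots,n .
\]
Multiply these inequalities, and use $\nu_0(S_I)\ge N^{-n}$ and $\nu_{q_n}(S_I)\le1$. This gives
\[
\prod_{k=1}^n\frac{\tilde Q_{j_{q_k}}(S_I)}{N^2Z^{(q_k)}}\le1 .
\]
By \eqref{own}, some $q\in\{q_1,\dots,q_n\}$ thus has $Z^{(q)}\ge N^{-B_1-2}$.

For this $q$, put $\mathcal S_I=\{S:\Delta_{j_q}(S)\le B_2\}$. By \eqref{far}, $\nu_q(\mathcal S_I)\ge1/2$. Since $\mu\ge\nu_q/N$, we get $\mu(\mathcal S_I)\ge1/(2N)$. For $S\in\mathcal S_I$ and a node $i\in V_4$ in $I$, the triangle inequality gives $\Delta_i(S)\le(\sqrt{B_2}+2L)^2$. \hfill$\Box$

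\begin{lemma}\label{lem:theta}
With high probability all degrees lie in $[d/(2M),2d]$. Given such a network, the traits and the covariates, $|\hat\theta-\theta|=O_p\{\sqrt{d/(NT)}\}$.
\end{lemma}
\noindent{\it Proof.} Given $C_i$, the degree $n_i$ is binomial with mean between $(1-1/N)d/M$ and $d$. The first claim follows from Chernoff's bound when $c_0$ is large.

The matrix $\tilde W=\Lambda^{1/2}W\Lambda^{-1/2}$ is symmetric, has trace zero and has spectrum in $[-1,1]$. The number $s_W=|\tilde W|_F^2=\sum_{i,j}A_{ij}/(n_in_j)$ lies in $[N/(2d),N]$. The matrices $F_1=I/\sqrt N$ and $F_2=\tilde W/\sqrt{s_W}$ commute, are orthonormal in the Frobenius inner product, and have operator norm at most $s_W^{-1/2}$.

Put $x_t=\Lambda^{1/2}\Delta\Y_t$ and $u_t=\Lambda^{1/2}(\epsilon_t-\epsilon_{t-1})$. Then $x_{t+1}=(\alpha I+\beta\tilde W)x_t+u_{t+1}$. For $a,b\in\{1,2\}$ define
\[
\Omega_{ab}=\frac1{T-2}\sum_{t=2}^{T-1}x_{t-1}^\top F_aF_bx_t,\qquad
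w_a=\frac1{T-2}\sum_{t=2}^{T-1}x_{t-1}^\top F_au_{t+1}.
\]
Whenever $\Omega$ is invertible, $(\sqrt N(\check\alpha-\alpha),\sqrt{s_W}(\check\beta-\beta))^\top=\Omega^{-1}w$.

We have $Ew=0$, because $x_{t-1}$ is independent of $u_{t+1}$. To compute $E\Omega$, let $o_k$ be orthonormal eigenvectors of $\tilde W$. Let $\vartheta_k$ be the corresponding eigenvalues of $\alpha I+\beta\tilde W$. For a unit vector $y\in\R^2$, let $b_k$ be those of $y_1F_1+y_2F_2$, so that $\sum_kb_k^2=1$. Each $o_k^\top x_t$ is the first difference of a stationary AR(1) series with coefficient $\vartheta_k$ and innovation variance $o_k^\top\Lambda o_k$. Therefore
\[
y^\top(E\Omega)y=-\sum_kb_k^2\,(o_k^\top\Lambda o_k)\,\frac{1-\vartheta_k}{1+\vartheta_k}\le-c .
\]

The sequences $(x_t)$ and $(u_t)$ are obtained from the errors by linear filters with bounded operator norm on $\ell^2$. So $\Omega_{ab}$ and $w_a$ are quadratic forms in the errors. Their matrices have squared Frobenius norms at most $B|F_aF_b|_F^2/T$ and $B|F_a|_F^2/T$, respectively. For $i.i.d.$ centred variables with bounded fourth moment, the variance of a quadratic form is at most a constant times this squared norm. Hence
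\[
Var(\Omega_{ab})\le\frac{B}{Ts_W},\qquad Ew_a^2\le\frac BT .
\]

Fix $\eta>0$. If $Ts_W$ exceeds a constant depending on $\eta$, Chebyshev's inequality gives $|\Omega^{-1}w|\le B_\eta T^{-1/2}$ with probability at least $1-\eta$. On this event $|\hat\theta-\theta|\le|\check\theta-\theta|\le B_\eta\sqrt{2d/(NT)}$. Otherwise $d/(NT)\ge1/(2Ts_W)$ is bounded below, and the claim holds because $\hat\theta$ is truncated. \hfill$\Box$

\end{document}
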